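# Covariance collapse in the adaptive multiple-try Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis algorithm of Fontaine and Bédard is known to be valid when its state and its proposal covariances lie in compact sets. We show that the restriction on the covariances cannot be dropped. We consider $K\ge2$ independent candidates, weights proportional to the target, and unconstrained robust adaptive Metropolis updates of the selected covariance, with step sizes $n^{-a}$, $0<a<1$. For every target acceptance rate and every dimension $d>K$, we construct a mixture of three Gaussians on which the algorithm fails with positive probability from every initialization. All $K$ covariances degenerate to rank one, and the sample averages converge to expectations under the target conditioned on a random $K$-dimensional affine subspace. From identity covariances, the failure probability is arbitrarily close to one for a small initial step and a suitably wide mixture. A related counterexample covers $K\ge3$ extremely antithetic candidates. The cause is a selection bias that is absent when $K=1$. For independent candidates, a small change to the update removes the instability at the level of the mean field.

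**Keywords:** adaptive MCMC, counterexample, law of large numbers, multiple candidates, robust adaptation, stochastic approximation.

**MSC 2020 subject classifications:** Primary 60J22; secondary 65C40, 62L20.

## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)$ against a density $\pi$ on $\mathbb R^d$ by a sample average. The least we can ask of a sampler is that

$$\frac1n\sum_{j\le n}f(X_j)\longrightarrow\pi(f)\tag{1.1}$$

in probability for bounded continuous $f$. Adaptive samplers tune their proposals while they run. Proofs of (1.1) for such samplers usually confine the tuning parameter to a compact set, and this is often regarded as a technical convenience.

The adaptive multiple-try Metropolis (aMTM) algorithm of Fontaine and Bédard (2022) maintains $K$ Gaussian proposals. Each iteration draws a candidate from every proposal, selects one, and updates the covariance that produced it. Their application uses the robust adaptive Metropolis (RAM) update of Vihola (2012). They establish validity for compact state and parameter spaces and, in their Section 4.2, leave open how far these assumptions can be removed.

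We show that, without a constraint on the covariances, this algorithm can converge to a wrong answer on a smooth target with Gaussian tails.

**Related work.** Roberts and Rosenthal (2007) derive (1.1) from diminishing adaptation and bounded convergence; see Chotard (2026) for a recent variant of their argument. Andrieu and Moulines (2006) and Saksman and Vihola (2010) treat unbounded spaces through growing constraint sets. Vihola (2011a, 2011b) proves stability results for unconstrained single-candidate algorithms. Vihola (2012) proves (1.1) for RAM on the event that the eigenvalues remain bounded away from zero and infinity, and reports empirical support for such stability.

On the negative side, Łatuszyński, Roberts and Rosenthal (2013) construct a transient adaptive Gibbs sampler, using an adaptation rule designed for that purpose. Here the rule is a published one and only the target is chosen. Gagnon, Maire and Zanella (2023) and Caprio, Power and Wang (2025) identify a different defect of multiple-try samplers, namely slow mixing of a fixed kernel as $K\to\infty$.

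**Principal contributions.** Our results concern RAM updates, weights proportional to the target, step sizes $n^{-a}$ with $0<a<1$, and $d>K\ge2$. Theorem 3.1 gives Gaussian mixtures on which aMTM with independent candidates is inconsistent, and identifies the wrong limit. Theorem 3.2 gives fixed targets on which the failure probability tends to one as the initial step shrinks. It also covers extremely antithetic candidates when $K\ge3$. Proposition 5.1 isolates the term of the update that is responsible.

**Paper organization.** Section 2 defines the algorithm. Section 3 describes the collapse and states the theorems, which are proved in Section 4. Section 5 presents the modified update and Section 6 discusses the scope of the results. Appendix A contains the proofs of the intermediate results.

## 2. Background

### 2.1. Multiple-try Metropolis

Let $S^{(k)}$ be the lower Cholesky factor of the covariance $\Sigma^{(k)}$, $k=1,\dots,K$. Let $Z^{(1)},\dots,Z^{(K)}$ be jointly Gaussian $\mathcal N(0,I_d)$ vectors with cross-covariances $\rho I_d$. We consider *independent* candidates, $\rho=0$, and *extremely antithetic* candidates, $\rho=-1/(K-1)$ with $K\ge3$ (Craiu and Lemieux, 2007). In both cases $|\rho|<1$.

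A multiple-try step from $x$ (Liu, Liang and Wong, 2000) proceeds as follows.

1. Set $Y^{(k)}=x+S^{(k)}Z^{(k)}$ and $W=\sum_k\pi(Y^{(k)})$. Select $J=k$ with probability $\pi(Y^{(k)})/W$.
2. Draw $Z_*$ from the law of $Z$ conditioned on its $J$th component being $-Z^{(J)}$. Form the shadow points $Y^{(J)}+S^{(k)}Z_*^{(k)}$, and let $W_*$ be the sum of their densities.
3. Move to $Y^{(J)}$ with probability $\alpha=\min\{1,W/W_*\}$.

If $W=0$, we take $J$ uniform and $\alpha=0$.

It is convenient to draw a shadow sample for every $k$ in advance. Given all the Gaussian variables, candidate $k$ is selected and accepted with probability

$$\frac{\pi(Y^{(k)})}{\max\{W,W_*\}}\le\min\Big\{1,\frac{\pi(Y^{(k)})}{\pi(x)}\Big\}.\tag{2.1}$$

After multiplication by $\pi(x)$, the left side is symmetric under exchange of candidates and shadow points. Hence the moves through each $k$ satisfy detailed balance. The step is also well defined for singular $S^{(k)}$.

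We repeatedly use the following observation.

> **(P)** If the weights are multiplied by factors in $[e^{-\Delta},e^{\Delta}]$, then the selection probabilities and $\alpha$ change by at most $C\min\{1,\Delta\}$.

Throughout, $c$ and $C$ denote positive constants whose values may change.

### 2.2. Adaptive MCMC

Fix a target acceptance rate $\alpha_*\in(0,1)$ and step sizes $\gamma_n=n^{-a}$, with $a\in(0,1)$. A run starts at a time $n_0\ge0$, so a large $n_0$ means a small initial step. After the move from time $n$ to $n+1$, aMTM replaces the selected covariance by

$$S^{(J)}\big\{I_d+\gamma_{n+1}(\alpha-\alpha_*)uu^\top\big\}S^{(J)\top},\qquad u=Z^{(J)}/|Z^{(J)}|.\tag{2.2}$$

The other covariances are unchanged, and no projection is applied. We write $\mathcal F_n$ for the history up to time $n$ and $\Gamma_{m,n}=\sum_{m<j\le n}\gamma_j$.

## 3. Description of the collapse

### 3.1. Motivation

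Write $x=(x_1,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$ and decompose each Cholesky factor as

$$S=\begin{pmatrix}\sigma&0\\ \sigma b&T\end{pmatrix},\qquad \ell=\log\sigma^2,\quad r=\|T\|_F,\quad \hat T=T/r,\quad v=(1,b).$$

An increment is $Sz=\sigma z_1v+(0,Tz^\perp)$. When $r$ is small, the proposal is nearly confined to the line spanned by $v$. With $t=\gamma_{n+1}(\alpha-\alpha_*)$, the update (2.2) reads

$$\sigma'^2=\sigma^2(1+tu_1^2),\qquad b'=b+\frac{t\,u_1Tu^\perp}{\sigma(1+tu_1^2)},\qquad r'^2=r^2\Big(1+\frac{t\,|\hat Tu^\perp|^2}{1+tu_1^2}\Big).\tag{3.1}$$

From now on, $\ell$ and $b$ denote the collections of these quantities over all $k$.

Suppose that the target has a sharp mode in $x_1$ and is nearly flat in $x^\perp$. From the sharp mode, almost every move is rejected. Selection nevertheless favors a candidate with small $|z_1|$, because it lands on the flank of the mode. Its direction $u$ is almost orthogonal to the first axis, so the rejection shrinks $r$ rather than $\sigma$. If moves elsewhere hold $\sigma$ at an equilibrium, then $r$ keeps decreasing.

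### 3.2. Main results

**Definition 3.1.** A run *collapses* if both of the following hold.

- For every $k$, the largest eigenvalue of $\Sigma_n^{(k)}$ stays bounded away from $0$ and $\infty$, while the others are $O(e^{-cn^{1-a}})$ for some $c>0$.
- There is an affine subspace $\mathcal A$ of dimension at most $K$ such that $\operatorname{dist}(X_n,\mathcal A)\to0$.

Let $\pi(\cdot\mid\mathcal A)$ be the law with density proportional to $\pi$ with respect to Lebesgue measure on $\mathcal A$. Let $\mathcal W$ be the event that the run collapses with $\dim\mathcal A=K$ and that

$$\frac1n\sum_{j\le n}f(X_j)\longrightarrow\pi(f\mid\mathcal A)\quad\text{for every bounded continuous }f.\tag{3.2}$$

**Theorem 3.1.** *Let $K\ge2$, $d>K$ and $\alpha_*\in(0,1)$, and let the candidates be independent. There is a mixture $\pi_1$ of three normal densities on $\mathbb R$ such that the Gaussian mixtures*

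$$\pi_\lambda=\pi_1\otimes\mathcal N(0,\lambda^{-1}I_{d-1})$$

*have the following properties.*

*(i) There is $\lambda_0>0$ such that $\mathbb P(\mathcal W)>0$ for all $\lambda\in(0,\lambda_0]$, all $a\in(0,1)$, all $n_0\ge0$, every initial point and all positive definite initial covariances.*

*(ii) Start from the origin with $\Sigma^{(k)}=I_d$ for all $k$, and fix $a\in(0,1)$ and $p<1$. For every sufficiently large $n_0$, there is $\lambda_1>0$ such that $\mathbb P(\mathcal W)>p$ for all $\lambda\in(0,\lambda_1]$.*

**Theorem 3.2.** *Let $K\ge2$, $d>K$ and $\alpha_*\in(0,1)$. Let the candidates be independent, or extremely antithetic with $K\ge3$. There are $\kappa_0>0$ and a three-component normal mixture $\pi_1$, truncated to a compact interval, with the following property. Let $\pi=\pi_1\otimes\pi_\perp$, where $\log\pi_\perp$ is $\kappa_0$-Lipschitz on $\mathbb R^{d-1}$. Start anywhere in the support with $\Sigma^{(k)}=I_d$ for all $k$. Then, for each $a\in(0,1)$, the probability of collapse tends to one as $n_0\to\infty$.*

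Products of sufficiently wide logistic or Student densities are admissible choices of $\pi_\perp$.

**Corollary 3.1.** *If $d>K$ and collapse has positive probability, then (1.1) fails, even in probability, for some bounded continuous $f$.*

*Proof.* Otherwise, a diagonal argument over a countable convergence-determining class gives a subsequence along which the empirical measures converge weakly to $\pi$ almost surely. On the collapse event, every weak limit is carried by the Lebesgue-null set $\mathcal A$. □

**Remark 3.1.** We have $\nabla\log\pi_\lambda(x)=-Qx+O(1)$ for a positive definite $Q$, so $\pi_\lambda$ satisfies the tail and contour conditions of Vihola (2012, Assumption 13). Adaptation is also diminishing in Theorem 3.1, since (2.2) changes one Gaussian law by $O(\gamma_n)$ in total variation. Of the two conditions of Roberts and Rosenthal (2007), bounded convergence is therefore the one that fails.

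## 4. Failure of validity

### 4.1. The mean field

Let $\pi_1$ be a density on $\mathbb R$. Perform a one-dimensional multiple-try step from $X\sim\pi_1$, with scales $\sigma_k=e^{\ell^{(k)}/2}$ and Gaussian variables $Z_k$. Put

$$A(z)=\mathbb E\frac{z^2}{z^2+\chi^2_{d-1}},\qquad B(z)=\frac{1-A(z)}{d-1}.$$

These are the conditional means of $u_1^2$ and $|\hat Tu^\perp|^2$ given $z_1=z$, for a standard Gaussian vector. By (3.1), when the weights depend only on $x_1$, the mean growth rates of $\log\sigma_k^2$ and $\log(r^{(k)})^2$ are

$$G_k(\ell)=\mathbb E\big[\mathbb 1_{\{J=k\}}(\alpha-\alpha_*)A(Z_k)\big],\qquad H_k(\ell)=\mathbb E\big[\mathbb 1_{\{J=k\}}(\alpha-\alpha_*)B(Z_k)\big].$$

**Proposition 4.1.** *For either correlation structure of Section 2.1, there are constants $R,c_0>0$ and a mixture*

$$\pi_1=(1-q-\varepsilon)\,\mathcal N(0,\varepsilon^2)+\varepsilon\,\mathcal N(y_0,2\beta^2\varepsilon^2)+q\,\mathcal N(0,\varepsilon^{-2}),\tag{4.1}$$

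*whose third component is the widest, such that for all $|\ell|\le R$ and all $k$,*

$$\langle\ell,G(\ell)\rangle+c_0\big(|\ell|^2-R^2/4\big)<0,\qquad H_k(\ell)<0.\tag{4.2}$$

*The same inequalities hold when $\pi_1$ is truncated to a sufficiently long interval centered at $0$.*

*Proof.* See Appendix A.1. □

The first inequality keeps the scales near one, and the second shrinks all other directions. We fix $\pi_1$, $R$ and $c_0$ for the rest of the proof.

### 4.2. From the mean field to the trajectories

For the step from $n$ to $n+1$, define

$$\Xi^0_{n+1}=(\alpha-\alpha_*)\ell_n^{(J)}u_1^2+c_0\big(|\ell_n|^2-R^2/4\big),\qquad \Xi^k_{n+1}=\mathbb 1_{\{J=k\}}(\alpha-\alpha_*)|\hat T_n^{(k)}u^\perp|^2 .$$

Call an $\mathcal F_{n+1}$-measurable variable $\zeta_{n+1}$ *$M$-light* if $\mathbb E[e^{|\zeta_{n+1}|/M}\mid\mathcal F_n]\le2$. In statements about times $n\ge N$, probabilities are conditional on $\mathcal F_N$. The notation $o(1)$ then refers to $N\to\infty$, at a rate determined by the fixed constants.

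The next lemma is a lock-in estimate in the tradition of Benaïm (1999) and Borkar (2002).

**Lemma 4.1.** *Let $c\in(0,1]$, and let $\tau\ge N$ be a stopping time with $|\ell_n|\le R$ for $N\le n<\tau$. For $i=0,\dots,K$, suppose that there are adapted $F_n^i\ge0$ and $M$-light $\zeta^i_{n+1}$ such that, for $N\le n<\tau$,*

$$\Xi^i_{n+1}+F^i_{n+1}-F^i_n\le\zeta^i_{n+1},\qquad \mathbb E[\zeta^i_{n+1}\mid\mathcal F_n]\le-c .$$

*Suppose also that, with probability $1-o(1)$, $F_n^i\le Mn^{a/2}$ for all these $n$ and $i$. Then, with probability $1-o(1)$, for all $k$ and all finite $n\in[N,\tau]$,*

$$\begin{gathered}|\ell_n|^2\le\max\{|\ell_N|^2,R^2/4\}+R^2/4,\\ r_n^{(k)}+\sum_{n\le j<\tau}|b^{(k)}_{j+1}-b^{(k)}_j|\le C_0\,r_N^{(k)}e^{-c\Gamma_{N,n}/8},\end{gathered}\tag{4.3}$$

*where $C_0$ depends only on $c$ and $R$. If (4.3) holds with $\tau=\infty$, then the run collapses almost surely.*

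**Lemma 4.2.** *Let $\pi_1$ be the mixture (4.1) with independent candidates, or its truncation with either correlation structure. There are $c_1\in(0,1]$, $x_*<\infty$ and functions $F^i(\ell,x_1)\ge0$, each a bounded function plus a multiple of $|x_1|$, with the following property.*

*Use the weights $\pi_1(y_1)\pi_\perp(y^\perp)$ for any positive $\pi_\perp$, and let $e_n$ be $\mathcal F_n$-measurable with*

$$|\log\pi_\perp(X_n^\perp+\xi)-\log\pi_\perp(X_n^\perp)|\le e_n(|\xi|+|\xi|^2)\quad\text{for all }\xi .$$

*For every $L$ there is $C_L$, independent of $\pi_\perp$, such that if $n$ is large, $|\ell_n|\le R$ and $|b_n^{(k)}|,r_n^{(k)}\le L$ for all $k$, then*

$$\mathbb E\big[\Xi^i_{n+1}+F^i(\ell_{n+1},X_{n+1,1})-F^i(\ell_n,X_{n,1})\mid\mathcal F_n\big]\le-2c_1+C_L\min\{1,e_n\}.\tag{4.4}$$

*If also $|X_{n,1}|\ge x_*$, the same bound holds for $\mathbb E[\,|X_{n+1,1}|-|X_{n,1}|\mid\mathcal F_n]$.*

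Both lemmas are proved in Appendix A.3.

*Proof of Theorem 3.2.* Take $N=n_0$, so that $\ell_N=0$, $b_N=0$ and $r_N^{(k)}<\sqrt d$. Let $C_0$ correspond to $c=c_1$, and put $L=C_0\sqrt d$ and $\kappa_0=c_1/C_L$. Let $\tau$ be the first time that $|\ell_n|>R$, or that some $|b_n^{(k)}|$ or $r_n^{(k)}$ exceeds $L$.

Lemma 4.2 applies with $e_n=\kappa_0$, and the $F^i$ are bounded because $x_1$ is. Lemma 4.1 therefore gives (4.3) with probability $1-o(1)$. These bounds exclude every way of stopping, so $\tau=\infty$. □

### 4.3. Gaussian targets

For $\pi_\lambda$, we may take $e_n=\lambda(1+|X_n^\perp|)$. This is unbounded, so a further argument is needed. Put

$$U(x)=\log\frac{\sup\pi_1}{\pi_1(x_1)}+\frac\lambda2|x^\perp|^2\ge0,\qquad V_b=\operatorname{span}\{v^{(1)},\dots,v^{(K)}\}.$$

Let $\mathcal B_L$ be the set of $b$ for which all $|b^{(k)}|<L$ and the matrix $(v^{(1)},\dots,v^{(K)})$ has smallest singular value greater than $1/L$. Let $\mathcal T_{N,L}$ be the open set of states satisfying

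$$|\ell|^2<\tfrac23R^2,\quad b\in\mathcal B_L,\quad \max_kr^{(k)}<N^{-5},\quad \operatorname{dist}(x,V_b)<L,\quad |x_1|<3N^{a/2},\quad |x|<N^2 .$$

**Proposition 4.2.** *Let the candidates be independent. For every $L\ge2$ there is $\bar\lambda_L>0$, independent of $a$, with the following property. If $\lambda\le\bar\lambda_L$, the state at time $N$ lies in $\mathcal T_{N,L}$, and $U(X_N)\le\lambda^{-1/2}$, then $\mathbb P(\mathcal W\mid\mathcal F_N)=1-o(1)$, uniformly in the state and in $\lambda$.*

*Proof.* See Appendix A.4. □

It remains to show that the algorithm enters this trap.

*Proof of Theorem 3.1(i).* Fix $L\ge2$ with $\mathcal B_L\neq\emptyset$. Choose $\lambda_0\le\bar\lambda_L$ so that $U\le\lambda^{-1/2}$ on the unit ball whenever $\lambda\le\lambda_0$. The first step lands in that ball with positive probability. We condition on such a step.

Consider any state, any $k$, any $\alpha\in(0,1)$, and any $\xi$ with $\xi^\top(\Sigma^{(k)})^{-1}\xi=1$. With positive probability, the next move is rejected and $\Sigma^{(k)}$ is replaced by a matrix arbitrarily close to

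$$\Sigma^{(k)}+\gamma_{n+1}(\alpha-\alpha_*)\xi\xi^\top .\tag{4.5}$$

To see this, place candidate $k$ far away in direction $\xi$, place a second candidate where the density equals $\alpha\pi(x)$, and place all other candidates and free shadow points far away. Every neighborhood of this configuration has positive probability. So does selecting $k$ and then rejecting it.

Let the goal covariances have $\sigma=1$, slopes $b\in\mathcal B_L$ and $T=N^{-6}I_{d-1}$. By simultaneous diagonalization, the current and goal values of each covariance can be written as $\sum_i\xi_i\xi_i^\top$ and $\sum_ie^{s_i}\xi_i\xi_i^\top$, with $s_i=O(\log N)$.

An update (4.5) can multiply any one coefficient by any factor $e^s$ with $|s|\le c\gamma_{n+1}$, including $s=0$. Since $\Gamma_{n_0+1,N}/\log N\to\infty$, a sequence of such updates reaches the goal exactly at time $N$, for all large $N$. By continuity of (4.5), the state at time $N$ lies in $\mathcal T_{N,L}$ with positive probability, with $X_N$ still in the unit ball. Proposition 4.2 completes the proof. □

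*Proof of Theorem 3.1(ii).* First consider the *flat process*, which uses the weights $\pi_1(y_1)$. Lemma 4.2 holds for it with $e_n=0$. Lemma A.2 below then bounds $|X_{n,1}|$ by $2n^{a/2}$, so the proof of Theorem 3.2 applies. Thus, for large $n_0$, the event $\mathcal C$ that this bound and (4.3) hold for all $n\ge n_0$ has probability greater than $p$.

We claim that the limiting slopes $b_\infty^{(k)}$ are almost surely linearly independent on $\mathcal C$. The update can be written as $\Sigma+t\,\xi\xi^\top/(\xi^\top\Sigma^{-1}\xi)$, where $\xi$ is the selected increment, and the weights see only first coordinates. Hence the transition law of $(X_{n,1},\Sigma_n)$ is equivariant under $\Sigma^{(k)}\mapsto O_k\Sigma^{(k)}O_k^\top$, for any invertible maps $O_1,\dots,O_K$ that preserve the first coordinate.

Given $\mathcal F_n$, the vector $(T_n^{(k)})^{-1}(b_\infty^{(k)}-b_n^{(k)})$ therefore has a rotation-invariant law on the event that the limit exists. Since $d-1\ge2$, this law has no atom outside the origin. On $\mathcal C$, each covariance undergoes a nontrivial update, and the first such update makes its slope nonzero almost surely. Thus $b_\infty^{(k)}\ne0$ almost surely on $\mathcal C$.

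Moreover, $\mathcal C$ and the initial covariances are invariant under separate rotations of the $K$ transverse blocks. The directions of the $b_\infty^{(k)}$ are consequently independent and uniform on $\mathcal C$. Since $K\le d-1$, the claim follows.

Almost surely on $\mathcal C$, the distance from $X_n$ to $V_{b_\infty}$ converges and $|X_n|=o(n^2)$. Also, $r_n^{(k)}$ and $|b_n-b_\infty|$ decay faster than any power of $n$. Hence there are $L$ and $p'>p$ such that, for all large $N$, the flat process lies in $\mathcal T_{N,L}$ at time $N$ with probability greater than $p'$. Fix such an $N$ for which the probability in Proposition 4.2 exceeds $p/p'$.

By dominated convergence, the transitions depend weakly continuously on the state and on $\lambda\ge0$, with $\lambda=0$ giving the flat process. Since $\mathcal T_{N,L}$ is open, the process for $\pi_\lambda$ also lies in it at time $N$ with probability greater than $p'$ when $\lambda$ is small. Finally, $|x|<N^2$ implies $U(x)\le\lambda^{-1/2}$ for small $\lambda$. Proposition 4.2 gives $\mathbb P(\mathcal W)>p$. □

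## 5. A modified update

The RAM update contains a reward $\alpha uu^\top$ and a penalty $-\alpha_*uu^\top$. With one candidate, $u$ is uniform and the penalty is isotropic on average. Selection destroys this isotropy. Evolution strategies deliberately exploit the anisotropy of selected steps (Hansen and Ostermeier, 2001), whereas in the penalty it enters with a negative sign.

This suggests replacing (2.2) by

$$S^{(J)}\Big\{I_d+\gamma_{n+1}\Big(\alpha uu^\top-\frac{\alpha_*}{d}I_d\Big)\Big\}S^{(J)\top}.\tag{5.1}$$

The matrix in parentheses still has trace $\alpha-\alpha_*$, so the same acceptance rate is targeted.

**Proposition 5.1.** *Let $\pi$ be positive and continuous, and use $K\ge1$ independent candidates. Let $\mathcal A$ be an affine subspace on which $\pi$ is integrable and whose direction contains the ranges of all the covariances. Perform one step from $X\sim\pi(\cdot\mid\mathcal A)$.*

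*Suppose that $\Sigma^{(k)}$ has rank $s\in\{1,\dots,d-1\}$, and use a square root whose last $d-s$ columns vanish. Let $\bar G$ and $\bar H$ be the averages of the first $s$ and the last $d-s$ diagonal entries of*

$$\mathbb E\big[\mathbb 1_{\{J=k\}}(\alpha uu^\top-\alpha_*I_d/d)\big].$$

*Then $\bar H>\bar G$. When $K=1$, the same holds for the original update (2.2).*

*Proof.* See Appendix A.5. □

Thus, under (5.1), the null directions have positive mean growth whenever the active directions are at equilibrium. Proposition 4.1 produces the opposite sign for (2.2).

## 6. Discussion

The compactness of the parameter space in Fontaine and Bédard (2022) excludes a real failure of the algorithm. Our results do not contradict their theorem, and they do not concern versions with growing constraint sets.

The counterexamples have widely separated scales and a mixture weight tuned to $\alpha_*$. We do not claim that collapse is common in applications. We have not treated importance weights, other update rules, $a=1$ or $d\le K$. Proposition 5.1 concerns the mean field only; we have not proved consistency of (5.1) without constraints.

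## Appendix A: Proofs

### A.1. The mean field

*Proof of Proposition 4.1.* Let $\varphi$ be the standard normal density. For bounded continuous $\Psi$, put

$$\Psi^\rho(y)=\mathbb E[\Psi(Z_1)\mid Z_2=y],\qquad M_\Psi(\sigma)=\frac{\Psi(0)\varphi(0)+\beta\,\Psi(y_0/\sigma)\varphi(y_0/\sigma)}{\sigma}.$$

For now, fix $y_0,\beta>0$ and $\mu\in\mathbb R$. In (4.1), take

$$\delta=2\varepsilon\sqrt{\log(1/\varepsilon)},\qquad q=\alpha_*+2\delta\alpha_*(1-\alpha_*)d\mu .$$

We claim that, as $\varepsilon\to0$, locally uniformly in $\ell$,

$$\frac{K\,G_k}{2\delta\alpha_*(1-\alpha_*)}\longrightarrow\tilde G_k:=\mu+\sum_{j\ne k}M_{A^\rho}(\sigma_j)-(K-1)M_A(\sigma_k).\tag{A.1}$$

The same holds for $H_k$, with a limit $\tilde H_k$ in which $B$ replaces $A$. To prove this, let $\Psi\in\{A,B\}$, so that $\mathbb E\Psi(Z_k)=1/d$. We split the expectation according to the component from which $X$ is drawn. The second component contributes $O(\varepsilon)=o(\delta)$.

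*The wide component.* Each candidate and each shadow point drawn in advance has density at most $\varepsilon$. With probability $1-O(\varepsilon)$, none lies within distance one of $\{0,y_0\}$. Outside those neighborhoods, the narrow components are $O(\varepsilon)$ times the wide one. The logarithm of the wide density varies among these points by an amount with mean $O(\varepsilon)$. By (P), the contribution is

$$q(1-\alpha_*)/(Kd)+O(\varepsilon).$$

*The first component.* Denote the three weighted components of $\pi_1$ by $f_1,f_2,f_3$. By (2.1), the term containing $\alpha$ is at most

$$\iint\min\{f_1(x),\pi_1(y)\}\,\sigma_k^{-1}\varphi\big((y-x)/\sigma_k\big)\,dx\,dy=O(\varepsilon).$$

Here we bounded the minimum by $\sum_i\sqrt{f_1(x)f_i(y)}$, and used $\int\sqrt{f_1}+\int\sqrt{f_2}=O(\sqrt\varepsilon)$ and $f_3\le\varepsilon$.

For the term containing $\alpha_*$, put $t=(f_1+f_2)/f_3$ and $\nu=t/(K+t)$. Write $t_j,\nu_j$ for their values at candidate $j$. Up to an error of mean $O(\varepsilon^2)$, caused by the variation of $f_3$, the probability of selecting $k$ is

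$$\frac{1+t_k}{K+\sum_jt_j}=\frac1K+\nu_k-\frac1K\sum_j\nu_j+O\Big(\sum_{i\ne j}\nu_i\nu_j\Big).$$

The error bound follows from $0\le\nu_j-t_j/(K+\sum_it_i)\le\nu_j\sum_{i\ne j}\nu_i$.

Up to factors bounded above and below,

$$\frac{f_1}{f_3}(\delta s)\asymp\varepsilon^{2s^2(1-\varepsilon^4)-2},\qquad \frac{f_2}{f_3}(y_0+\beta\delta s)\asymp\varepsilon^{s^2-1}e^{\varepsilon^2(y_0+\beta\delta s)^2/2}.$$

Both ratios tend to $\infty$ for $|s|<1$ and to $0$ for $|s|>1$. By dominated convergence, $\nu(y)\,dy/(2\delta)$ converges weakly to a mass $1$ at $0$ plus a mass $\beta$ at $y_0$. Consequently,

$$\mathbb E[\nu_k\Psi(Z_k)]=2\delta M_\Psi(\sigma_k)+o(\delta),\qquad \mathbb E[\nu_j\Psi(Z_k)]=2\delta M_{\Psi^\rho}(\sigma_j)+o(\delta)\quad(j\ne k).$$

Since $|\rho|<1$, pairs of candidates have bounded densities, so $\mathbb E[\nu_i\nu_j]=O(\delta^2)$. Adding the contributions proves (A.1).

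*Choice of constants.* Set

$$\beta=\frac1{y_0^2\varphi(y_0)},\qquad \mu=(K-1)\{M_A(1)-M_{A^\rho}(1)\}.$$

Then $\tilde G(0)=0$. Since $A+(d-1)B=1$, we have $\tilde G_k(0)+(d-1)\tilde H_k(0)=d\mu$. Thus $\tilde H_k(0)$ has the sign of $\mu$.

Let $a_0=A^\rho(0)\varphi(0)\in(0,1)$ and $a_\infty=\lim_{y\to\infty}A^\rho(y)\in\{1/d,1\}$. Since $A(0)=0$, we have $\mu\to-(K-1)a_0<0$ as $y_0\to\infty$. Furthermore,

$$M_\Psi'(1)=-\Psi(0)\varphi(0)+\Psi(y_0)-\Psi'(y_0)/y_0-\Psi(y_0)/y_0^2 .$$

The derivatives of $A$ and $A^\rho$ are bounded on $[1,\infty)$. Hence $M_A'(1)\to1$ and $M_{A^\rho}'(1)\to a_\infty-a_0$. The Jacobian of $\tilde G$ at $\ell=0$ is symmetric, and twice its eigenvalues converge to

$$-(K-1)(1-a_\infty+a_0)<0\qquad\text{and}\qquad-(K-1)-a_\infty+a_0<0 .$$

Fix a large $y_0$. On a small closed ball $|\ell|\le R$, we then have $\tilde H_k<0$ and $\langle\ell,\tilde G\rangle\le-c|\ell|^2$. By (A.1), the inequalities (4.2) hold for small $\varepsilon$, with $c_0=2\delta\alpha_*(1-\alpha_*)c/K$.

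As the truncation interval grows, the probability that any point of the step falls outside it tends to zero uniformly on the ball. So (4.2) persists under truncation. □

### A.2. Two general lemmas

The first lemma is a Krylov–Bogolyubov argument, of the kind used for average Lyapunov functions in Benaïm (2018).

**Lemma A.1.** *Let $P$ be a Feller kernel on a closed Euclidean set $\bar E$, with $\sup_z\int|z'-z|P(z,dz')<\infty$. Let $E\subset\bar E$ be closed and absorbing. Let $\psi_1\ge\psi_2\ge\cdots$ be bounded continuous functions with $\psi_1\le-1$ on $E$ outside a compact set. Suppose that $\lim_M\nu(\psi_M)<0$ for every invariant probability $\nu$ on $E$. Then there are $M$, $c>0$ and $f\in C_c(\bar E)$ such that $\psi_M+Pf-f\le-c$ on $E$.*

*Proof.* Put $\nu_{M,z}=M^{-1}\sum_{j<M}P^j(z,\cdot)$. We first show that $\sup_{z\in E}\nu_{M,z}(\psi_M)<0$ for some $M$.

Otherwise, choose $z_M$ with $\nu_{M,z_M}(\psi_M)\ge-1/M$, and let $\nu$ be a vague subsequential limit of these measures. The Feller property gives $\nu P\le\nu$. The total masses agree, so $\nu P=\nu$. For each $m$, the positive part of $\psi_m+1$ has compact support in $E$, and its negative part is continuous. Hence, along the subsequence,

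$$0\le\limsup\nu_{M,z_M}(\psi_m)\le\nu(\psi_m)+\nu(E)-1 .$$

The right side is negative for large $m$, whether or not $\nu=0$. This is a contradiction.

For the resulting $M$, let $f_0=\sum_{j<M}\{1-(j+1)/M\}P^j\psi_M$. Then $(\psi_M+Pf_0-f_0)(z)=\nu_{M,z}(\psi_M)$. Take $f=\chi f_0$, where $0\le\chi\le1$ is a compactly supported cutoff equal to one on the exceptional compact set. Then

$$(\psi_M+Pf-f)(z)=\{1-\chi(z)\}\psi_M(z)+\chi(z)\nu_{M,z}(\psi_M)+O(\operatorname{Lip}\chi).$$

It suffices to make $\operatorname{Lip}\chi$ small. □

Next, suppose that the variables $\zeta_j$ are $M$-light, with conditional means at most $-c$. A Taylor expansion gives $s=s(c,M)>0$ such that $\mathbb E[e^{t(\zeta_j+c/2)}\mid\mathcal F_{j-1}]\le1$ for $0\le t\le s$. For deterministic $t_j\in[0,1]$, the supermartingale maximal inequality yields

$$\mathbb P\Big(\sup_n\sum_{m<j\le n}t_j(\zeta_j+c/2)>y\Big)\le e^{-sy}.\tag{A.2}$$

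When the drift assumption holds only on a predictable event, we replace $\zeta_j$ by $-c$ outside that event. The following consequence is of the type proved by Hajek (1982).

**Lemma A.2.** *Let $V_n$ be adapted, with $V_N\le DN^{a/2}$ for some $D\ge1$. For $N\le n<\tau$, suppose that $V_{n+1}-V_n\le\zeta_{n+1}$, where $\zeta_{n+1}$ is $M$-light and has conditional mean at most $-c$ whenever $V_n>Dn^{a/2}$. Then, with probability $1-o(1)$, $V_n\le2Dn^{a/2}$ for all finite $n\in[N,\tau]$.*

*Proof.* If the bound fails at $n$, let $m<n$ be the last time at which $V_m\le Dm^{a/2}$. Then either $\zeta_{m+1}$ or $\sum_{m+1<j\le n}\zeta_j$ exceeds $m^{a/2}/2$. By lightness and (A.2), the probability that this happens for some $m\ge N$ is at most $\sum_{m\ge N}Ce^{-m^{a/2}/C}=o(1)$. □

### A.3. Lock-in and averaging

*Proof of Lemma 4.1.* By (3.1), for large $N$ and $N\le n<\tau$,

$$\begin{aligned}\tfrac12|\ell_{n+1}|^2-\tfrac12|\ell_n|^2&\le\gamma_{n+1}\big\{\Xi^0_{n+1}-c_0(|\ell_n|^2-R^2/4)\big\}+C\gamma_{n+1}^2,\\ 2\log\big(r^{(k)}_{n+1}/r^{(k)}_n\big)&\le\gamma_{n+1}\Xi^k_{n+1}+C\gamma_{n+1}^2,\\ |b^{(k)}_{n+1}-b^{(k)}_n|&\le2e^{R/2}\gamma_{n+1}r_n^{(k)}.\end{aligned}$$

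Let $y=\min\{R^2/32,1/2\}$. Apply (A.2) with $t_j=\gamma_j/\gamma_{m+1}$ and sum over $m\ge N$. Outside an event of probability at most $(K+1)\sum_{m\ge N}e^{-sym^a}=o(1)$, we obtain

$$\sum_{m<j\le n}\gamma_j\zeta^i_j\le y-\tfrac c2\Gamma_{m,n}\qquad\text{for all }i\text{ and }N\le m<n\le\tau .$$

Since $F^i\ge0$ and $\gamma_j$ decreases, summation by parts gives

$$\sum_{m<j\le n}\gamma_j(F^i_j-F^i_{j-1})\ge-\gamma_{m+1}F^i_m\ge-MN^{-a/2}.$$

For large $N$, it follows that

$$\sum_{m<j\le n}(\gamma_j\Xi^i_j+C\gamma_j^2)\le2y-\tfrac c4\Gamma_{m,n}.\tag{A.3}$$

Taking $i=k$ and $m=N$ gives $r_n^{(k)}\le2r_N^{(k)}e^{-c\Gamma_{N,n}/8}$. Summing the increments of $b^{(k)}$ gives the second line of (4.3).

For the first line, put $R_1^2=\max\{|\ell_N|^2,R^2/4\}$, and let $m<n$ be the last time at which $|\ell_m|\le R_1$. The terms $-c_0(|\ell_j|^2-R^2/4)$ are negative for $m<j<n$. Hence (A.3) gives

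$$|\ell_n|^2\le R_1^2+4y+c_0R^2\gamma_N/2\le R_1^2+R^2/4 .$$

Finally, suppose that $\tau=\infty$. The eigenvalue statement follows from $\Sigma=\sigma^2vv^\top+\operatorname{diag}(0,TT^\top)$. The slopes converge to some $b_\infty$. The component of $X_{n+1}-X_n$ orthogonal to $V_{b_\infty}$ has norm at most $Ce^{-c\Gamma_{N,n}/8}\max_k|Z^{(k)}_{n+1}|$. This is almost surely summable because $a<1$. Thus $X_n$ approaches a translate of $V_{b_\infty}$. □

*Proof of Lemma 4.2.* Let $P$ be the one-dimensional step, acting on pairs $(\ell,x)$ with $|\ell|\le R+1$ and leaving $\ell$ fixed. Let $h^i(\ell,x)$ be the conditional mean of $\Xi^i$ when $\pi_\perp\equiv1$. By dominated convergence, $P$ is Feller and $h^i$ is continuous. In the truncated case, this uses the fact that a candidate or free shadow point hits an endpoint with probability zero.

For each $\ell$, the chain is irreducible with invariant law $\pi_1$. Hence (4.2) gives $\nu(h^i)<0$ for every invariant probability $\nu$ on $E=\{|\ell|\le R\}$.

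Put $m(\ell,x)=\mathbb E_x|X'|-|x|$, where $X'$ is the next point. In the untruncated case, $m\le-c$ for large $|x|$, uniformly on $E$. Indeed, by (2.1), the contribution of moves that increase $|x|$ tends to zero. On the other hand, with probability bounded below, the first candidate moves inward by a distance in $[1,2]$, while all other candidate and free shadow increments point outward. The tails of $\pi_1$ are monotone, so on this event (2.1) is at least $1/K$. In the truncated case, $E$ is compact and we take $x_*$ beyond the support.

For large $\Lambda$, the function $h^i+\Lambda m$ is at most $-1$ on $E$ outside a compact set. Also $\nu(m)=0$ for invariant $\nu$. Lemma A.1, applied to a constant sequence, gives $f^i\in C_c$ such that

$$F^i=f^i+\|f^i\|_\infty+\Lambda|x|$$

satisfies $h^i+PF^i-F^i\le-3c_1$ on $E$. Decrease $c_1$ so that also $m\le-2c_1$ for $|x|\ge x_*$.

By uniform continuity of $f^i$, replacing $\ell_n$ by $\ell_{n+1}$ costs at most $c_1$ for large $n$. Let $\bar Z$ be the largest norm of the Gaussian vectors used in the step. Introducing $\pi_\perp$ changes the log-weights, up to a common constant, by at most $C_Le_n(1+\bar Z^2)$. The quantities being averaged are bounded by $C(1+\bar Z)$ and are affine in $\alpha$. Both claims now follow from (P). □

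### A.4. The Gaussian trap

*Proof of Proposition 4.2.*

**Step 1: a model that includes $\lambda=0$.** Put $g=\lambda x^\perp$ and $z=(\theta,\lambda,x_1,g)$, where $\theta=(\ell,b,r,\hat T)$. Up to a common factor, the weight of a point at displacement $\xi$ is

$$w(\xi)=\pi_1(x_1+\xi_1)\exp\big(-\langle g,\xi^\perp\rangle-\lambda|\xi^\perp|^2/2\big).$$

An accepted move sends $(x_1,g)$ to $(x_1+\xi_1,g+\lambda\xi^\perp)$. With $\theta$ and $\lambda$ frozen, these formulas define a Feller kernel $P$ on

$$\bar E=\{|\ell|\le R+1,\ |b^{(k)}|\le2L+1,\ 0\le r^{(k)}\le2,\ \|\hat T^{(k)}\|_F=1,\ 0\le\lambda\le1\}.$$

Let $D=\log\{w(0)/w(\xi)\}$ after an accepted move, and $D=0$ otherwise. When $\lambda>0$, $D$ is the increment of $U$. In the adaptive process, $\theta$ changes by $O(\gamma_n)$ per step, because $S$ is multiplied by the Cholesky factor of $I_d+tuu^\top$.

Let $\Delta_b=\operatorname{span}\{b^{(k)}-b^{(1)}:k\le K\}$. For $\eta\in[0,1]$, define

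$$E_\eta=\big\{|\ell|\le R,\ b\in\overline{\mathcal B}_{2L},\ \max_kr^{(k)}\le\eta,\ \lambda\le\eta,\ \operatorname{dist}(g,\Delta_b)\le\eta(1+|x_1|)\big\}.$$

If $\operatorname{dist}(x,V_b)\le2L$, then $\operatorname{dist}(x^\perp,\Delta_b)\le C(1+|x_1|)$. So the last condition holds once $\lambda$ is small compared with $\eta$.

**Step 2: bounds on $D$.** By (2.1), $\mathbb P_z(D>t)\le Ke^{-t}$ for $t\ge0$. Hence $\psi_M(z)=\mathbb E_z\max\{D,-M\}$ is bounded and continuous, and $\psi_M\le K$. We claim that there are $\eta_0,p_0>0$ such that, for every $M$,

$$\psi_M\le K-p_0M\quad\text{on }E_{\eta_0}\text{ outside a compact set}.\tag{A.4}$$

The mixture $\pi_1$ is within constant factors of its wide component. Thus $w(\xi)/w(0)\asymp e^{-Q(\xi)}$, where $Q$ is the convex function

$$Q(\xi)=\varepsilon^2x_1\xi_1+\langle g,\xi^\perp\rangle+(\varepsilon^2\xi_1^2+\lambda|\xi^\perp|^2)/2 .$$

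Let $m=\max_k|\varepsilon^2x_1+\langle g,b^{(k)}\rangle|$. Taking differences over $k$ shows that the projection of $g$ onto $\Delta_b$ has norm at most $Cm$. Therefore

$$|g|\le Cm+\eta_0(1+|x_1|),\qquad \varepsilon^2|x_1|\le m+2L|g| .$$

If $\eta_0\le\varepsilon^2/(4L)$, it follows that $m\to\infty$ as $z\to\infty$ in $E_{\eta_0}$.

For the maximizing $k$, the linear part of $Q(\xi^{(k)})$ is centered Gaussian with standard deviation at least $\sigma_km$. The quadratic part is bounded in probability. So, outside a compact set, $w(\xi^{(k)})\ge e^Mw(0)$ with probability at least $1/3$.

By convexity and symmetry, each other candidate has $Q\ge0$ with probability at least $1/2$. Likewise, each free shadow point has $Q\ge Q(\xi^{(k)})$ with probability at least $1/2$. These events are independent given $\xi^{(k)}$. On their intersection, all weights are at most $Cw(\xi^{(k)})$, so (2.1) is at least $1/(CK)$. This proves (A.4), with $p_0=4^{1-K}/(3CK)$.

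**Step 3: a nonzero $g$ makes $D$ negative on average.** This is an entropy production argument; compare Lebowitz and Spohn (1999).

On $E_0$, both $\theta$ and $g\in\Delta_b$ are frozen. Fix them, with $g\ne0$. The numbers $g_k=\langle g,b^{(k)}\rangle$ are then not all equal. Moves of $x_1$ through $k$ have a positive density $p_k(x,y)$. By (2.1), $\pi_1(x)e^{-g_kx}p_k(x,y)$ is symmetric in $(x,y)$. For such a move, $D=\log\{p_k(y,x)/p_k(x,y)\}$.

Let $\nu$ be an invariant probability for this chain. We claim that $\mathbb E_\nu D<0$. The balance equation is

$$\nu(dy)\sum_k\int p_k(y,x)\,dx=\sum_k\int\nu(dx)p_k(x,y)\,dy,$$

so $\nu$ has a positive density. For a stationary transition $(X,X')$, put

$$V=D+\log\nu(X')-\log\nu(X).$$

Exchanging $x$ and $y$ in the integral over accepted moves shows that $\mathbb Ee^V=1$.

Since $D^+$ is integrable, we may assume that $D$ is integrable. Then $\log\nu(X')-\log\nu(X)$ has an integrable positive part. Its mean is zero: truncate $\log\nu$, use stationarity, and apply monotone convergence to the positive and negative parts. Thus $\mathbb ED=\mathbb EV\le0$.

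Equality would force $V=0$ almost surely. This would give $\nu(x)\propto\pi_1(x)e^{-g_kx}$ for every $k$, which is impossible because the $g_k$ are not all equal. The claim follows.

**Step 4: controlling the times at which $g$ is large.** Let $\kappa=\min\{1,c_1/(2C_{2L})\}$, with the constants of Lemma 4.2. Apply Lemma A.1 to $E=E_0\cap\{|g|\ge\kappa/2\}$ and to the functions $\psi_M$, for large $M$. Its hypotheses follow from (A.4) and Step 3, after conditioning an invariant law on $(\theta,g)$. We obtain $M$ and $f\in C_c(\bar E)$ such that $\psi_M+Pf-f$ is uniformly negative on $E$.

At infinity, $Pf-f\to0$ and (A.4) applies. On compact sets we can use continuity, since $E_\eta\downarrow E_0$. Hence there are $\eta\in(0,\eta_0]$, $c_2>0$ and $x^*<\infty$ such that

$$\psi_M+Pf-f\le-2c_2\quad\text{on }E_\eta\cap\big(\{|g|\ge\kappa/2\}\cup\{|x_1|\ge x^*\}\big).\tag{A.5}$$

None of these choices depends on $a$, $N$ or the actual value of $\lambda$. Below, $\bar\lambda_L$ is taken small in terms of them.

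Let $\tau$ be the first $n\ge N$ at which one of the conditions

$$|\ell_n|\le R,\qquad b_n\in\mathcal B_{2L},\qquad\max_kr_n^{(k)}\le\eta,\qquad\operatorname{dist}(X_n,V_{b_n})\le2L$$

fails. Before $\tau$, we have $z_n\in E_\eta$. Put $\tilde U_n=U(X_n)+f(z_n)$. Its increments are at most

$$\omega_{n+1}=\max\{D_{n+1},-M\}+f(z_{n+1})-f(z_n),$$

and these variables are uniformly light.

Let $s_0=\kappa^2/(4\lambda)$ and $s_1=\kappa^2/(3\lambda)$. The transverse part of $U$ equals $|g|^2/(2\lambda)$. For small $\lambda$, we therefore have three facts:

- $\tilde U_N\le s_0$;
- $|g_n|>\kappa$ implies $\tilde U_n\ge s_1$;
- $\tilde U_n\ge s_0$ implies $|g_n|\ge\kappa/2$ or $|X_{n,1}|\ge x^*$.

In the last case, (A.5) and the uniform continuity of $f$ give $\mathbb E[\omega_{n+1}\mid\mathcal F_n]\le-c_2$ for large $N$.

Let $\Phi$ vanish on $(-\infty,s_0]$, with $\Phi'$ increasing linearly from $0$ to $1$ on $[s_0,s_1]$ and equal to $1$ afterwards. The increment of $\Phi(\tilde U_n)$ is at most $\Phi(\tilde U_n+\omega_{n+1})-\Phi(\tilde U_n)$. This variable is uniformly light. Since $\Phi'$ is $(12\lambda/\kappa^2)$-Lipschitz, its conditional mean is at most

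$$-c_2\mathbb 1_{\{|g_n|>\kappa\}}+C\lambda .\tag{A.6}$$

**Step 5: the process does not exit.** With $e_n=|g_n|+\lambda$ and $\lambda\le\kappa$, the right side of (4.4) is at most $-c_1+C_{2L}\mathbb 1_{\{|g_n|>\kappa\}}$. Put $C'=C_{2L}/c_2$ and

$$F_n^i=F^i(\ell_n,X_{n,1})+C'\Phi(\tilde U_n).$$

By (A.6), for small $\lambda$ these processes satisfy the drift hypothesis of Lemma 4.1 with $c=c_1/2$.

To check the growth hypothesis, first apply Lemma A.2 to $\tilde U_n-s_0$. With probability $1-o(1)$, this gives $\Phi(\tilde U_n)\le2n^{a/2}$ up to time $\tau$.

Next, stop also when that bound fails, and apply Lemma A.2 to $|X_{n,1}|+C'\Phi(\tilde U_n)$, with threshold $(2C'+3)n^{a/2}$. Above this threshold, $|X_{n,1}|\ge x_*$, so Lemma 4.2 and (A.6) give a drift of at most $-c_1/2$. Thus $F_n^i\le Cn^{a/2}$ up to time $\tau$ with probability $1-o(1)$, and (4.3) follows.

For large $N$, (4.3) rules out an exit through $\ell$, $b$ or $r$. With probability $1-o(1)$, we also have $|Z_n^{(k)}|\le n$ for all $n>N$ and all $k$. Then $|X_n|\le Cn^2$ up to time $\tau$. The orthogonal projection onto $V_b$ is Lipschitz in $b$ on $\mathcal B_{2L}$, so

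$$\operatorname{dist}(X_{n+1},V_{b_{n+1}})\le\operatorname{dist}(X_n,V_{b_n})+Cn^2\max_kr_n^{(k)} .$$

The total increase is at most

$$CN^{-5}\sum_{n\ge N}n^2e^{-c_1\Gamma_{N,n}/16}=O(N^{-2}).$$

Hence $\tau=\infty$ with probability $1-o(1)$, uniformly in $\lambda\le\bar\lambda_L$. The run collapses onto a translate $\mathcal A$ of $V_{b_\infty}$, which has dimension $K$.

**Step 6: the limit.** Fix $\lambda$ and work on this event. We have $\sum_{N<j\le n}\max\{D_j,-M\}\ge-U(X_N)$ for every $M$. By (A.4) and the martingale strong law, the upper frequency of visits outside the corresponding compact set is at most $K/(p_0M)$. The empirical measures of $z_n$ are therefore almost surely tight.

Let $h$ belong to a countable dense subset of $C_c(\bar E)$. The martingale strong law, the uniform continuity of $h$, and $|\theta_{n+1}-\theta_n|\to0$ give

$$\frac1n\sum_{N\le j<n}(Ph-h)(z_j)\longrightarrow0 .$$

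Thus every weak limit is $P$-invariant. It is also carried by $\{r=0,\ b=b_\infty,\ x\in\mathcal A\}$.

For each such $\theta$, the kernel on $\mathcal A$ is reversible with respect to $\pi(\cdot\mid\mathcal A)$, by (2.1). It is irreducible, because successive moves along $v^{(1)},\dots,v^{(K)}$ have a positive density on $\mathcal A$. Its invariant probability is therefore unique. Every weak limit has $x$-marginal $\pi(\cdot\mid\mathcal A)$, which proves (3.2). □

### A.5. The modified update

*Proof of Proposition 5.1.* Normalize $\pi$ on $\mathcal A$, and let $S_\parallel$ consist of the first $s$ columns of the square root. Let $F(z)$ be the conditional mean of $\mathbb 1_{\{J=k\}}\alpha$, given that the first $s$ coordinates of $Z^{(k)}$ equal $z$. By (2.1),

$$F(z)=\int_{\mathcal A}\mathsf k(x,x+S_\parallel z)\,dx,\qquad \mathsf k(x,y)=\mathbb E\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)+\max\{D_x,D'_y\}}.$$

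Here $D_x=\sum_{j\ne k}\pi(x+S^{(j)}Z^{(j)})-\pi(x)$, and $D'$ is an independent copy of $D$.

We factorize $\mathsf k$. Such factorizations are standard in proofs of positivity for Metropolis kernels; see Bertholom, Douc and Roueff (2026) for positivity of multiple-try kernels with state-independent proposals. The identities $1/m=\int_0^\infty e^{-tm}dt$ and $e^{-tm}=\int_m^\infty te^{-ty}dy$ give

$$\mathsf k(x,x')=\int_0^\infty\!\!\int_{\mathbb R}\phi_{t,y}(x)\phi_{t,y}(x')\,te^{-ty}\,dy\,dt,\qquad \phi_{t,y}(x)=\pi(x)e^{-t\pi(x)}\mathbb P(D_x\le y).$$

Thus $F$ is a mixture of autocorrelations with $0<F(0)\le1$, so it is continuous and positive definite. By (2.1), it vanishes at infinity. Bochner's theorem gives $F(z)=\int\cos\langle\omega,z\rangle\,\mathsf m(d\omega)$, for a finite measure $\mathsf m$ that is not concentrated at $0$.

The isotropic penalty cancels in $\bar H-\bar G$. Write $|Z|^{-2}=\int_0^\infty e^{-t|Z|^2}dt$ and substitute $v=(1+2t)^{-1/2}$. With $\xi\sim\mathcal N(0,I_s)$,

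$$\begin{aligned}\bar H-\bar G&=\int_0^1v^{d-1}\,\mathbb E\big[F(v\xi)(1-|\xi|^2/s)\big]\,dv\\&=\frac1s\int_0^1\!\!\int v^{d+1}|\omega|^2e^{-v^2|\omega|^2/2}\,\mathsf m(d\omega)\,dv>0 .\end{aligned}$$

When $K=1$, we have $\mathbb E[uu^\top]=I_d/d$, so (2.2) and (5.1) have the same mean. □

## References

Andrieu, C. and Moulines, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* **16** 1462–1505.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709** 1–68. Springer.

Benaïm, M. (2018). Stochastic persistence. arXiv:1806.08450.

Bertholom, F., Douc, R. and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combin. Probab. Comput.* **11** 11–20.

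Caprio, R., Power, S. and Wang, A. Q. (2025). Analysis of multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

Chotard, A. (2026). Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Craiu, R. V. and Lemieux, C. (2007). Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling. *Stat. Comput.* **17** 109–120.

Fontaine, S. and Bédard, M. (2022). An adaptive multiple-try Metropolis algorithm. *Bernoulli* **28** 1986–2011. Section numbers refer to the manuscript of December 2020.

Gagnon, P., Maire, F. and Zanella, G. (2023). Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.* **24**. arXiv:2211.11613.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. in Appl. Probab.* **14** 502–525.

Hansen, N. and Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.* **9** 159–195.

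Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* **23** 66–98.

Lebowitz, J. L. and Spohn, H. (1999). A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. *J. Stat. Phys.* **95** 333–365.

Liu, J. S., Liang, F. and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.* **95** 121–134.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44** 458–475.

Saksman, E. and Vihola, M. (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.* **20** 2178–2203.

Vihola, M. (2011a). Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electron. J. Probab.* **16** 45–75.

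Vihola, M. (2011b). On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.* **121** 2839–2860.

Vihola, M. (2012). Robust adaptive Metropolis algorithm with coerced acceptance rate. *Stat. Comput.* **22** 997–1008.
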